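# THE NUMBER OF CRITICAL VALUES OF A NONSMOOTH SEMI-ALGEBRAIC OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a locally Lipschitz function on $\mathbb R^n$ whose graph lies in an algebraic hypersurface of degree at most $d$. We determine how fast the largest possible number of its critical values grows, and find that the answer depends on the subdifferential. For the limiting subdifferential it lies between $\lfloor d/6\rfloor^{n+1}$ and $2d^{n+1}$. For Clarke's subdifferential it is $d^{(1/4+o(1))n^2}$ as $n$ and $d$ tend to infinity. The bound $2d^{n+1}$ remains valid when the values are counted with multiplicities that control the Kurdyka–Łojasiewicz exponents. For semi-algebraic problems with Lipschitz data, $n$ variables and $m$ constraints, the principle of Lagrange with unit cost multiplier yields $d^{O(n+m)}$ critical values, where $d$ is the total degree of the data. This estimate fails if the Lagrangian is subdifferentiated term by term.

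**Key words:** *critical value, principle of Lagrange, limiting and Clarke subdifferentials, semi-algebraic set, polar variety, Łojasiewicz exponent*

**Mathematics Subject Classification:** *49J52, 14P10, 58K05, 90C30, 90C31*

## 1 Introduction

A necessary optimality condition is useful to the extent that it shortens the list of candidates for the optimal value. Ioffe [12] proved that for a normal problem with definable Lipschitz data the principle of Lagrange leaves a finite list, and that the length of the list is bounded in every definable family of such problems. Finiteness also holds if the limiting subdifferential is replaced by the larger subdifferential of Clarke [2]. These theorems, like the generic results of [7], give no value for the bound. In particular, they do not tell us whether a finer optimality condition leaves an essentially shorter list.

We answer this question for semi-algebraic data. Consider the locally Lipschitz functions $f$ on $\mathbb R^n$ that satisfy an equation $P(x,f(x))=0$ with a nonzero polynomial $P$ of degree at most $d$. Let $\kappa(n,d)$ and $\kappa_C(n,d)$ be the largest numbers of limiting and of Clarke critical values of such a function. We show (Theorems 5.4 and 5.6) that

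$$\lfloor d/6\rfloor^{n+1}\le\kappa(n,d)\le 2d^{n+1},\qquad \lim_{n,d\to\infty}\frac{\log\kappa_C(n,d)}{n^2\log d}=\frac14 .$$

Thus the limiting subdifferential obeys a Bézout bound, however bad the singularities are, whereas convexification makes the exponent quadratic in the dimension. For fixed $n$ we determine the exponent of $d$ exactly in the first case, and up to $O(n)$ in the second.

The first upper bound follows from a stronger statement (Theorem 5.1). Each critical value $c$ carries a positive integer $r(c)$ such that the Kurdyka–Łojasiewicz inequality holds near the level $c$, on bounded sets, with exponent $r(c)/(r(c)+1)$. The *sum* of these integers is at most $2d^{n+1}$. With the notion of degree introduced in § 2, this applies to every lower semicontinuous semi-algebraic function.

For constrained problems we obtain explicit semi-algebraic versions of two results of [12]: the uniform bound, and the smallness of the set of abnormal right-hand sides (Theorem 5.3). It is remarked in [12] that subdifferentiating the terms of the Lagrangian separately may weaken the optimality condition considerably. Proposition 5.7 shows that this alone, with no convexification, can make the exponent quadratic.

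The explicit counts known to us concern polynomial data. They include the algebraic degree of a generic polynomial program [16], bounds for generalized critical values of a polynomial [13], and a bound for the number of singular perturbations of polynomial constraints [3]. Explicit Łojasiewicz exponents are known for polynomials [5], for maxima of polynomials [15] and for Nash functions [17]. For general data given by formulas, quantifier elimination [1] yields bounds of the form $d^{\mathrm{poly}(n)}$ with unspecified constants. A qualitative difference between the two subdifferentials, concerning the local dimension of their graphs, was found in [6].

Our proofs borrow several classical ideas. Singular sets are approximated by smooth level sets, as in [1]. Limits of conormal varieties and their polar varieties come from equisingularity theory [19]. Lemma 3.1 uses Hironaka's directrix of a tangent cone [11], and the estimate of multiplicities in Theorem 5.1 follows Ein and Lazarsfeld [8]. The constant $1/4$ arises from a balance. Points where the complexified normal directions form a set of dimension $e$ lie on a variety of dimension about $n-e$. On that variety we show that criticality can be tested by equations of degree about $d^{e}$.

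Section 2 states the problem and defines the degree of the data. Section 3 collects facts on complex algebraic sets, and § 4 applies them to normal cones. The main results and the examples are in § 5.

Throughout, $\langle v,x\rangle=\sum v_ix_i$, also for complex vectors, and $d\ge1$ is an integer.

## 2 The Problem and Its Critical Values

We use the standard constructions of variational analysis [18]. Let $S\subset\mathbb R^\nu$ be closed. A vector $v$ is a *proximal normal* to $S$ at $x\in S$ if $x$ is the unique point of $S$ nearest to $x+\tau v$ for some $\tau>0$. The *limiting normal cone* $N(S,x)$ consists of the limits of proximal normals at points tending to $x$. It is empty if $x\notin S$.

For a lower semicontinuous $f$, the *limiting subdifferential* is

$$\partial f(x)=\{v:\ (v,-1)\in N(\operatorname{epi}f,(x,f(x)))\}.$$

If $f$ is locally Lipschitz, the *Clarke subdifferential* $\partial_Cf(x)$ is the convex hull of $\partial f(x)$. We call $f(x)$ a *critical value* if $0\in\partial f(x)$, and a *Clarke critical value* if $0\in\partial_Cf(x)$.

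Now consider the problem

$$(\mathbf P)\qquad\text{minimize } f(x)\quad\text{s.t.}\quad F(x)\in Q,$$

where $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz and $Q$ is closed. Let $G\subset\mathbb R^{n+m+1}$ be the graph of $(F,f)$. The scalarization formula (see [12, § 2]) states that

$$x^*\in\partial(\lambda f+y^*\circ F)(x)\iff(x^*,-y^*,-\lambda)\in N\big(G,(x,F(x),f(x))\big).\tag{2.1}$$

The problem is *normal* if at no feasible $x$ is there a nonzero $y^*\in N(Q,F(x))$ with $0\in\partial(y^*\circ F)(x)$. In a normal problem every local solution satisfies the principle of Lagrange

$$0\in\partial(f+y^*\circ F)(x)\quad\text{for some } y^*\in N(Q,F(x)),\tag{2.2}$$

and hence also the weaker condition

$$0\in\partial_Cf(x)+\sum_i y_i^*\,\partial_CF_i(x)\quad\text{for some } y^*\in\operatorname{cl}\operatorname{conv}N(Q,F(x)).\tag{2.3}$$

**Definition 2.1.** The values of $f$ at feasible points satisfying (2.2) are the *critical values* of $(\mathbf P)$. Its values at feasible points satisfying (2.3) are the *Clarke critical values* of $(\mathbf P)$.

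For a normal problem the first notion is that of [12]. We measure the complexity of the data as follows. All limits of sets are in the Painlevé–Kuratowski sense.

**Definition 2.2.** A *$d$-region* is an open subset of $\mathbb R^\nu$ whose boundary lies in the zero set of a nonzero polynomial of degree at most $d$. A closed set has *degree at most $d$* if it is the limit of a sequence of $d$-regions.

**Proposition 2.3.** (i) *If $f$ is continuous on $\mathbb R^n$ and its graph lies in a hypersurface of degree at most $d$, then $\operatorname{epi}f$ has degree at most $d$.*

(ii) *If a closed set $S$ is a Boolean combination of sign conditions on nonconstant polynomials $P_1,\dots,P_s$, then $S$ has degree at most $4\sum\deg P_i$.*

*Proof.* (i) The strict epigraph is a $d$-region, and it is dense in the epigraph.

(ii) The set $S$ is a union of sets $\{\operatorname{sign}P_i=\sigma_i,\ i\le s\}$. Replace each of them by

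$$\{x:\ |P_i(x)|<\varepsilon\text{ if }\sigma_i=0;\quad \sigma_iP_i(x)>\delta\text{ if }\sigma_i\ne0\}.$$

The union of these open sets is a region for the polynomial $\prod(P_i^2-\varepsilon^2)(P_i^2-\delta^2)$. As $\varepsilon\to0$, its closure decreases to a subset of $S$. That subset contains every point of $S$ at which all nonzero $|P_i|$ exceed $\delta$. It remains to let $\delta\to0$ and take a diagonal sequence. □

## 3 Complex Algebraic Sets

For an algebraic set $V\subset\mathbb C^M$, let $\deg V$ be the sum of the degrees of its irreducible components. This number bounds the number of components. A set of pure dimension $r$ is allowed to be empty. An *arc* is a holomorphic map from a disc. We need five known facts.

(a) (Bézout inequalities [9, 10].) The degrees of $V\times W$ and $V\cap W$ are at most $\deg V\deg W$. The closure of an affine image of $V$ has degree at most $\deg V$. If $V\neq\mathbb C^M$, a nonzero polynomial of degree at most $\deg V$ vanishes on $V$. If $W$ is the common zero set of any number of polynomials of degree at most $\Delta$, where $\Delta\geq 1$, then $\deg(V\cap W)\le\Delta^{\dim V}\deg V$.

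(b) (Compactness [4, §§ 15, 16].) A sequence of algebraic sets $V_k\subset\mathbb C^M$ of pure dimension $r$ and degree at most $\Delta$ has a subsequence converging to a set $V$ with the same properties. The subsequence can be chosen so that the currents of integration converge to a combination, with positive coefficients, of those of the components of $V$.

(c) (Persistence of proper intersections [20].) In (b), let $A$ be an affine subspace of codimension $e$. If $V\cap A$ has dimension $r-e$ at a point $q$, then $q$ is a limit of points of $V_k\cap A$.

(d) If a polynomial 1-form vanishes on the regular part of $V$, then it vanishes along every arc in $V$. This follows from condition (a) of a Whitney stratification of $V$ (see [19]).

The *initial form* $\operatorname{in}_xh$ of a nonzero holomorphic germ $h$ is the lowest nonzero homogeneous term of its Taylor series at $x$. It is multiplicative in $h$.

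(e) (Finite maps and tangent cones [4, §§ 3, 5, 8].) Let $V$ be an analytic set of pure dimension $r$, let $g:V\to\mathbb C^{r+1}$ be holomorphic, and let $q$ be isolated in its fibre. Then $g$ maps the germ of $V$ at $q$ onto a hypersurface germ $\{h=0\}$, with $h$ reduced. Every nonzero root of $\operatorname{in}_{g(q)}h$ is proportional to the leading Taylor coefficient of $g(\gamma(\tau))-g(q)$ for some arc $\gamma$ in $V$ with $\gamma(0)=q$.

The following lemma will do the counting for Clarke critical values.

**Lemma 3.1.** *Let $R$ be a nonzero polynomial on $\mathbb C^\nu$ of degree at most $\Delta$, where $\Delta\ge1$. Let $\Pi\subset\mathbb C^\nu$ be an algebraic set of dimension at most $r$, and let $\ell$ be a nonzero linear form. Let $Z$ be the set of $x\in\Pi$ such that $\ell$ is a linear combination of linear factors of $\operatorname{in}_xR$. Then $\ell$ takes at most $(\nu\Delta)^{r+1}\deg\Pi$ values on $Z$.*

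*Proof.* For $1\le\mu\le\Delta$, let $M_\mu(x)$ be the matrix whose rows are the gradients at $x$ of the derivatives $\partial^\alpha R$ with $|\alpha|=\mu-1$. For $1\le\rho\le\nu$, let $W_{\mu\rho}$ be the common zero set of these derivatives and of the minors of order $\rho+1$ of $M_\mu$ augmented by the row $\ell$. All these polynomials have degree at most $\nu\Delta$. By (a), the sets $\Pi\cap W_{\mu\rho}$ have in total at most $(\nu\Delta)^{r+1}\deg\Pi$ irreducible components. We show that each $x\in Z$ lies in a component on which $\ell$ is constant.

Let $\mu$ be the degree of $\operatorname{in}_xR$, and let $\rho$ be the rank of $M_\mu(x)$. If $M_\mu(x)u=0$, the derivative of $\operatorname{in}_xR$ in the direction $u$ vanishes identically. Then every factor of $\operatorname{in}_xR$ is constant in this direction, so $\ell(u)=0$. Hence $\ell$ belongs to the row space of $M_\mu(x)$, and $x\in W_{\mu\rho}$.

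Let $Y$ be a component of $\Pi\cap W_{\mu\rho}$ through $x$. On a dense open subset of $Y$ the rank of $M_\mu$ is at least $\rho$, so $\ell$ is in its row space there. The rows are gradients of polynomials vanishing on $Y$. Therefore $\ell$ annihilates the tangent space of $Y$ at a generic point, and $\ell$ is constant on $Y$. □

## 4 Normal Cones and Polar Varieties

Call $\Lambda\subset\mathbb C^\nu\times\mathbb C^\nu$ *conic* if it is invariant under $(x,v)\mapsto(x,\lambda v)$ for $\lambda\ne0$. For a conic $\Lambda$ and a linear subspace $L\subset\mathbb C^\nu$, put

$$X=\{(x,[v])\in\mathbb C^\nu\times\mathbb P^{\nu-1}:\ (x,v)\in\Lambda\},\qquad X_L=\{(x,[v])\in X:\ v\in L\}.$$

Let $X(x)\subset\mathbb P^{\nu-1}$ be the fibre of $X$ over $x$. A property holds for *generic* $L$ if it holds outside countably many proper algebraic subsets of the Grassmannian.

**Proposition 4.1.** *Let a closed set $S\subset\mathbb R^\nu$ have degree at most $d$. Then there is a conic algebraic set $\Lambda$ of pure dimension $\nu$ with the following properties.*

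(i) *If $0\ne v\in N(S,x)$, then $(x,v)\in\Lambda$.*

(ii) *The form $\langle v,dx\rangle$ vanishes along every arc in $\Lambda$.*

(iii) *We have $\deg\Lambda\le2d^{\nu+1}$. The set $\Lambda\cap\{v_\nu=-1\}$ has pure dimension $\nu-1$ and degree at most $2d^\nu$.*

(iv) *For generic $L$ of codimension $e\le\nu-1$, the set $X_L$ has pure dimension $r=\nu-1-e$. Its projection to $\mathbb C^\nu$ lies in an algebraic set $\Pi_L$ of dimension at most $r$ and degree at most $2d^{e+1}$.*

*Proof.* Let $S$ be the limit of $d$-regions $U_k$, with polynomials $P_k$. Choose $\varepsilon_k>0$ so small that the closed sets

$$S_k=\{x\in U_k:\ |P_k(x)|\ge\varepsilon_k\}$$

still converge to $S$, and such that $\pm\varepsilon_k$ are not critical values of $P_k$ on $\mathbb C^\nu$. Put

$$\Lambda_k=\{(x,\lambda\nabla P_k(x)):\ x\in\mathbb C^\nu,\ P_k(x)=\pm\varepsilon_k,\ \lambda\in\mathbb C\}.$$

This is a smooth conic algebraic set of pure dimension $\nu$. For each sign it is the projection of a set defined by $\nu+1$ equations of degree at most $d$. Hence $\deg\Lambda_k\le2d^{\nu+1}$. Pass to a subsequence as in (b), and let $\Lambda$ be the limit.

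(i) Let $v\neq0$, and suppose that $x$ is the unique point of $S$ nearest to $x+\tau v$. Points $x_k\in S_k$ nearest to $x+\tau v$ converge to $x$. For large $k$ they are boundary points of $S_k$. Thus $|P_k(x_k)|=\varepsilon_k$, and $x+\tau v-x_k$ is a multiple of $\nabla P_k(x_k)$. In the limit, $(x,\tau v)\in\Lambda$. As $\Lambda$ is closed and conic, (i) follows.

(ii) The form vanishes on $\Lambda_k$, so its exterior product with the current of integration over $\Lambda_k$ is zero. This identity passes to the limit. Hence the form vanishes on the regular part of $\Lambda$, and (d) applies.

(iii) The first assertion follows from (b). Since the sets are conic, $\Lambda\cap\{v_\nu=-1\}$ is the limit of the sets $\Lambda_k\cap\{v_\nu=-1\}$. These have pure dimension $\nu-1$ and are given by

$$P_k=\pm\varepsilon_k,\qquad\partial_iP_k+v_i\,\partial_\nu P_k=0\quad(i<\nu).$$

Now apply (a) and (b).

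(iv) A given $[v]$ imposes $e$ conditions on $L$, so $\dim X_L\le r$ for generic $L$. As $X_L$ is cut out of $X$ by $e$ equations, it has pure dimension $r$. For the same reason all the sets

$$\{x\in\mathbb C^\nu:\ P_k(x)=\pm\varepsilon_k,\ \nabla P_k(x)\in L\}$$

have pure dimension $r$ for generic $L$. Their degrees are at most $2d^{e+1}$. Let $\Pi_L$ be the limit of a subsequence of them. By (c), applied to $\Lambda_k$ and $A=\mathbb C^\nu\times L$, it contains the projection of $X_L$. □

The next proposition recovers normal directions from a polynomial whose degree is of order $d^{e+1}$. This can be far smaller than the degree of $\Lambda$.

**Proposition 4.2.** *Let $\Lambda$ be a conic algebraic set of pure dimension $\nu$ satisfying* (ii) *and* (iv), *and let $T\subset\mathbb C^\nu$ be finite. For generic $L$ of codimension $e\le\nu-1$ there is a nonzero polynomial $R_L$ of degree at most $2d^{e+1}$ with the following property. If $x\in T$ and $[v]$ is an isolated point of $X(x)\cap\mathbb PL$, then $\langle v,\cdot\rangle$ divides $\operatorname{in}_xR_L$.*

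*Proof.* Put $r=\nu-1-e$, and let $\pi:\mathbb C^\nu\to\mathbb C^\nu/L^\perp\cong\mathbb C^{r+1}$ be the quotient map. Elements of $L$ are linear forms on this quotient. By (iv) and (a), a nonzero polynomial $\tilde R$ of degree at most $2d^{e+1}$ vanishes on $\pi(\Pi_L)$. Set $R_L=\tilde R\circ\pi$.

Fix $x\in T$. We claim that for generic $L$ only finitely many $(x',[v'])\in X_L$ satisfy $x'\ne x$ and $\pi(x')=\pi(x)$. If $e=0$ there are none. If $e\ge1$, the conditions read

$$v'\in L\subset(x'-x)^\perp .$$

For a given $(x',[v'])$, the set of such $L$ is empty or is a Grassmannian of dimension $r(e-1)$. The set of all triples $(x',[v'],L)$ therefore has dimension at most

$$\nu-1+r(e-1)=(r+1)e.$$

This is the dimension of the Grassmannian of all $L$, so the generic fibre is finite, as claimed.

Let $[v]$ be isolated in $X(x)\cap\mathbb PL$. By the claim, $q=(x,[v])$ is isolated in its fibre under the map $g:X_L\to\mathbb C^{r+1}$ given by $g(x',[v'])=\pi(x')$. Let $h$ be the germ provided by (e). It divides $\tilde R$.

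Take an arc $(x(\tau),[v(\tau)])$ in $X_L$ with $x(0)=x$ and $v(0)=v$. Suppose that

$$\pi(x(\tau))-\pi(x)=\tau^ju+\cdots,\qquad u\ne0.$$

By (ii), $\langle v(\tau),\pi(\dot x(\tau))\rangle=0$. Dividing by $\tau^{j-1}$ and letting $\tau\to0$ gives $\langle v,u\rangle=0$. By (e), the zero set of the nonconstant form $\operatorname{in}_{\pi(x)}h$ lies in the hyperplane $\langle v,\cdot\rangle=0$. So this form is a constant times a positive power of $\langle v,\cdot\rangle$. It divides $\operatorname{in}_{\pi(x)}\tilde R$, and the assertion follows. □

## 5 Main Theorems

We begin with the limiting subdifferential.

**Theorem 5.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, with epigraph of degree at most $d$. Then each critical value $c$ can be assigned a positive integer $r(c)$ so that*

$$\sum_c r(c)\le2d^{n+1}$$

*and the following holds. For every critical value $c$ and every bounded set $B$ there are $C,\varepsilon>0$ such that*

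$$|f(x)-c|^{\frac{r(c)}{r(c)+1}}\le C\|v\|\qquad\text{if } x\in B,\ |f(x)-c|<\varepsilon,\ v\in\partial f(x).\tag{5.1}$$

*In particular, $f$ has at most $2d^{n+1}$ critical values.*

*Proof.* Apply Proposition 4.1 to $\operatorname{epi}f$ and put

$$V=\{(x,t,v)\in\mathbb C^{2n+1}:\ ((x,t),(v,-1))\in\Lambda\}.$$

This set has pure dimension $n$ and degree at most $2d^{n+1}$. It contains $(x,f(x),v)$ whenever $v\in\partial f(x)$. Along its arcs,

$$dt=\langle v,dx\rangle.\tag{5.2}$$

Let $V'$ be an irreducible component. If $v\equiv0$ on $V'$, then $t$ is constant on $V'$, and we give this constant the weight 1.

Otherwise, take the closure of $V'$ in $\mathbb P^{2n+1}$, blow up the ideal $(v_1,\dots,v_n)$, and normalize. We obtain a normal projective variety $Y$ with a finite map to $\mathbb P^{2n+1}\times\mathbb P^{n-1}$. On $Y$ the ideal defines a Cartier divisor $E=\sum r_iE_i$. If $H$ and $H'$ are the pullbacks of the two hyperplane classes, then $E\sim H-H'$. Hence

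$$\deg V'=H^n\ge H^n-H'^{\,n}=\sum_ir_i\sum_{j=0}^{n-1}E_i\cdot H^j\cdot H'^{\,n-1-j}\ge\sum_ir_i.\tag{5.3}$$

Indeed, $H$ and $H'$ are free of base points, so all these intersection numbers are nonnegative integers. Each inner sum is positive because $H+H'$ is ample.

Consider an $E_i$ that does not lie over the hyperplane at infinity. At its generic point $Y$ is smooth and $E_i$ is given by the vanishing of a local coordinate $\sigma$. There $v$ is divisible by $\sigma^{r_i}$. By (5.2), $t$ equals a constant $c_i$ on $E_i$, and $\partial t/\partial\sigma$ is divisible by $\sigma^{r_i}$. So $t-c_i$ vanishes along $E_i$ to order at least $r_i+1$. We give $c_i$ the weight $r_i$.

By (5.3), the weights from all components add up to at most $\deg V$. A point of $V$ with $v=0$ lies in a component of the first kind or in the image of some $E_i$. Thus every critical value $c$ receives a weight. Let $r=r(c)$ be the largest weight it receives.

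Let $q\in Y$ lie over a point of $V'$ with $t=c$, and let $g$ generate the ideal $(v_1,\dots,v_n)$ near $q$. Every $E_i$ through $q$ has $c_i=c$. Along it, $(t-c)^r/g^{r+1}$ has order at least

$$r(r_i+1)-(r+1)r_i=r-r_i\ge0.$$

By normality this function is regular at $q$. Therefore $|t-c|^r\le C\|v\|^{r+1}$ near $q$.

The part of $Y$ over $\{x\in\operatorname{cl}B,\ |t-c|\le1,\ \|v\|\le1\}$ is compact. So the inequality holds on it, with one constant, when $|t-c|$ is small. On components of the first kind, a sufficiently small $|t-c|$ must be zero. For $\|v\|>1$, (5.1) is trivial. □

A single $r(c)$ can be exponentially large. For $d=2j$, take the familiar polynomial $x_n^{2j}+\sum_{i<n}(x_{i+1}-x_i^j)^2$ (cf. [14]). It has an isolated zero and vanishes to order $2j^n$ along a smooth curve. Since (5.1) implies growth of order $r(0)+1$ at an isolated zero, $r(0)\ge2(d/2)^n-1$.

We now allow arbitrary linear combinations of normals, even of normals to different sets. This covers both convexification and sum rules.

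**Theorem 5.2.** *Let closed sets $S_1,\dots,S_p\subset\mathbb R^\nu$ have degrees at most $d_1,\dots,d_p$, where $\sum d_i\le d$ and $d\ge2$. Let $\ell\ne0$. Then $\langle\ell,\cdot\rangle$ takes at most*

$$3(2\nu)^{2\nu}\,d^{(\nu+2)^2/4}$$

*values on the set of points $x$ with $\ell\in\operatorname{span}\bigcup_iN(S_i,x)$.*

*Proof.* Let $\Lambda$ be the union of the sets given by Proposition 4.1 for the $S_i$. It satisfies (ii) and (iv), since $\sum d_i^{e+1}\le d^{e+1}$. Let $T$ be any finite set of points as in the statement, with distinct values of $\langle\ell,\cdot\rangle$. It suffices to bound the size of $T$. For $x\in T$, the vector $\ell$ lies in the linear span of $X(x)$.

For each $e=0,\dots,\nu-1$, choose successively $\nu$ generic subspaces $L_{e1},\dots,L_{e\nu}$ of codimension $e$. Let $x\in T$, and let $K$ be an irreducible component of $X(x)$ of dimension $e$. A generic $\mathbb PL$ of codimension $e$ meets $K$ in a nonempty finite set and misses any prescribed proper algebraic subset of $K$. We can therefore require two things of each $L_{ej}$, simultaneously for all $x$ and $K$:

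1. The set $K\cap\mathbb PL_{ej}$ misses the other components of $X(x)$.
2. It misses the span of the points obtained on $K$ at the previous steps, unless that span already contains $K$.

By the first requirement, the points obtained are isolated in $X(x)\cap\mathbb PL_{ej}$. By the second, after $\nu$ steps they have the same span as $K$.

Now put

$$T_e=\{x\in T:\ \dim X(x)=e\},\qquad R=\prod_{e'\le e}\ \prod_{j\le\nu}R_{L_{e'j}}.$$

As $d\geq 2$, we have $\deg R\le\Delta:=4\nu d^{e+1}$. If $x\in T_e$, all components of $X(x)$ have dimension at most $e$. By Proposition 4.2, $\langle\ell,\cdot\rangle$ is then a linear combination of linear factors of $\operatorname{in}_xR$. Moreover $X(x)$ meets $\mathbb PL_{e1}$, so $x\in\Pi_{L_{e1}}$. Lemma 3.1, with $r=\nu-1-e$, gives

$$|T_e|\le(\nu\Delta)^{\nu-e}\cdot2d^{e+1}=2(4\nu^2)^{\nu-e}\,d^{(e+1)(\nu-e+1)}.$$

The last exponent is at most $(\nu+2)^2/4$. Summing over $e$ completes the proof. □

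We can now estimate the universal bound of [12].

**Theorem 5.3.** *Suppose that in $(\mathbf P)$ the graph $G$ and the set $Q$ have degree at most $d$. Put $\nu=n+m+1$.*

(i) *The problem has at most $6d^{\,n+2m+3}$ critical values.*

(ii) *The vectors $w$ for which the problem with constraint $F(x)-w\in Q$ is not normal lie in the zero set of a nonzero polynomial of degree at most $6d^{\,n+2m+3}$.*

(iii) *The problem has at most $3(2\nu)^{2\nu}(2d)^{(\nu+2)^2/4}$ Clarke critical values.*

*Proof.* Let $\Lambda_G$ and $\Lambda_Q$ be given by Proposition 4.1, and add $\mathbb C^m\times\{0\}$ to $\Lambda_Q$. Their product has degree at most

$$2d^{n+m+2}(2d^{m+1}+1)\le6d^{n+2m+3}.$$

Let $V$ be the linear section of the product consisting of the points

$$\big((x,y,t),(0,-y^*,-\lambda)\big)\in\Lambda_G,\qquad(z,y^*)\in\Lambda_Q.$$

By Proposition 4.1(ii), along arcs in $V$ we have

$$\lambda\,dt+\langle y^*,d(y-z)\rangle=0.\tag{5.4}$$

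By (2.1), each critical value is a value of $t$ on $V\cap\{\lambda=1,\ y=z\}$. By (5.4), $t$ is constant on every component of this set. This proves (i).

Similarly, each $w$ in (ii) is a value of $y-z$ on a component of $V\cap\{\lambda=0\}$ on which $y^*\not\equiv0$. By (5.4), the differential of $y-z$ is not surjective at a generic point of such a component. So the closure of the image of these components is a proper algebraic subset of $\mathbb C^m$, and (a) gives (ii).

Finally, let (2.3) hold, say $x_0^*+\sum y_i^*x_i^*=0$ with $x_0^*\in\partial_Cf(x)$ and $x_i^*\in\partial_CF_i(x)$. Write $e_i$ for the coordinate vectors. By (2.1), the vectors $(x_0^*,0,-1)$ and $(x_i^*,-e_i,0)$ lie in the span of the normal cone to $G$. The vector $(0,y^*,0)$ lies in the span of the normal cone to $\mathbb R^n\times Q\times\mathbb R$. A linear combination of these vectors equals $(0,0,1)$, and Theorem 5.2 gives (iii). □

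It remains to see how many critical values can actually occur. In the examples we use

$$p(t)=(t-1)(t-2)\cdots(t-s).$$

A *grid point* is a point all of whose coordinates belong to $\{1,\dots,s\}$.

**Theorem 5.4.** *For all $n,d\ge1$ we have $\lfloor d/6\rfloor^{n+1}\le\kappa(n,d)\le2d^{n+1}$.*

*Proof.* The upper bound follows from Proposition 2.3(i) and Theorem 5.1. For the lower bound, assume $s=\lfloor d/6\rfloor\ge1$ and put

$$\psi(t)=t+\delta p'(t)\,p(t)^{1/3},$$

with the real cube root. Off the roots of $p$,

$$\psi'=1+\delta\big(p''p^{1/3}+\tfrac13p'^2|p|^{-2/3}\big).$$

The function $p''p^{1/3}$ is bounded below, so $\psi'\ge1/2$ for small $\delta>0$. The inverse $\varphi=\psi^{-1}$ is then $C^1$ on $\mathbb R$. Near each $i\in\{1,\dots,s\}$,

$$|\varphi(\tau)-i|\asymp|\tau-i|^3,\qquad\varphi'(\tau)\asymp|\tau-i|^2.\tag{5.5}$$

Choose $c\in\mathbb R^n$ with rationally independent coordinates. Around the grid points $a\in\mathbb R^n$ take closed balls $B_a$ so small that the intervals $\langle c,B_a\rangle$ are disjoint and $\sum p(x_j)^2$ has positive definite Hessian on each $B_a$. Let $A(x)=K\sum p(x_j)^2$, with $K$ so large that $A>s+1$ on the boundaries of the balls. Put

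$$f(x)=\varphi(A(x))-\varepsilon\langle c,x\rangle.$$

The quantity $t=f(x)+\varepsilon\langle c,x\rangle$ satisfies $(A(x)-t)^3=\delta^3p'(t)^3p(t)$, an equation of degree $6s\le d$.

For $0<\tau\le s+1$, let $x_a(\tau)$ be the unique maximizer of $\langle c,\cdot\rangle$ on $\{x\in B_a:\ A(x)\le\tau\}$. It depends continuously on $\tau$, and

$$A(x_a(\tau))=\tau,\qquad\nabla A(x_a(\tau))=\mu_a(\tau)c,$$

with $\mu_a$ positive and continuous. By (5.5), for small $\varepsilon>0$ the equation $\varphi'(\tau)\mu_a(\tau)=\varepsilon$ has a root $\tau=i+O(\varepsilon^{1/2})$. The corresponding point $x_a(\tau)$ is critical for $f$, with value

$$i-\varepsilon\langle c,x_a(i)\rangle+o(\varepsilon).$$

For small $\varepsilon$ these $s^{n+1}$ values are distinct. □

To obtain many more Clarke critical values, we let thin ridges approach a subspace from many directions. The direction of a ridge encodes the digits of the position where it arrives. The Clarke subdifferential can combine slopes that arrive at one point along different ridges.

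**Lemma 5.5.** *Let $s\ge3$. Let $\phi(y,w)$ be a polynomial on $\mathbb R^k\times\mathbb R^j$ that is affine in $y$ and has degree at most $s-1$ in $w$. Then there is a locally Lipschitz function $b(y,z,\tau)$ on $\mathbb R^k\times\mathbb R^j\times\mathbb R$, vanishing for $\tau\le0$, with the following properties.*

(i) *If $a$ is a grid point, $\phi(y,a)=0$ and $u=\nabla_y\phi(y,a)\ne0$, then $(\pm u,0,0)\in\partial b(y,0,0)$.*

(ii) *The graph of $b$ lies in a hypersurface of degree at most $6s+3$. It is described by sign conditions on polynomials whose degrees add up to $O(s)$, with an absolute constant.*

*Proof.* Take a polynomial $\chi$ of degree at most $2s-1$ with $\chi(i)=0$ and $\chi'(i)=1$ for $i=1,\dots,s$. Put

$$\tilde\phi=\phi-\sum_i\chi(w_i)\frac{\partial\phi}{\partial w_i},\qquad A(w)=\sum_ip(w_i)^2.$$

At grid points $w$ we have $\tilde\phi=\phi$, and $\nabla_w\tilde\phi$, $A$ and $\nabla A$ all vanish. For $\tau>0$ define

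$$b(y,z,\tau)=\max\big\{0,\ \tau^4-A(z/\tau)-|\tilde\phi(y,z/\tau)|\big\}.$$

As $0\le b\le\tau^4$, the extension by zero is continuous. It is locally Lipschitz on $\{\tau>0\}$.

Let $y$ be bounded, $\tau>0$ small and $b>0$. Then $w=z/\tau$ is within $O(\tau^2)$ of a grid point. Hence $\nabla_w\tilde\phi$ and $\nabla A$ are $O(\tau^2)$, while the derivatives of $w$ with respect to $(z,\tau)$ are $O(1/\tau)$. Also $\nabla_y\tilde\phi$ is bounded. So the gradient of $b$ is essentially bounded on bounded sets, and $b$ is locally Lipschitz everywhere.

In the situation of (i), $b$ is smooth near $(y\pm\tau^5u,\tau a,\tau)$ for small $\tau>0$. Its gradient there is $(\mp u,0,4\tau^3)$. Letting $\tau\to0$ gives (i).

Both $\tilde\phi$ and $A$ have degree at most $3s-3$ in $w$. On the graph $t=b$, either $t=0$ or one of the two polynomials

$$\tau^{3s-3}\big(t-\tau^4+A(z/\tau)\pm\tilde\phi(y,z/\tau)\big)$$

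vanishes. Each has degree $3s+1$. The graph is determined by the signs of these two polynomials and of $t$ and $\tau$. This proves (ii). □

**Theorem 5.6.** *Let $n\ge4$ and $d\ge21$. Put $h=1$ if $d\ge4n$, and $h=\lceil\sqrt n\,\rceil$ otherwise. Then*

$$\lfloor d/7\rfloor^{\lfloor(n-1-h)^2/4\rfloor}\le\kappa_C(n,d)\le3(2n+2)^{2n+2}\,d^{(n+3)^2/4}.$$

*Consequently $\log\kappa_C(n,d)\sim\frac14n^2\log d$ as $n$ and $d$ tend to infinity in any manner.*

*Proof.* If $0\in\partial_Cf(x)$, then $(0,1)$ lies in the span of $N(\operatorname{epi}f,(x,f(x)))$. So the upper bound follows from Proposition 2.3(i) and Theorem 5.2.

For the lower bound, put

$$s=\lfloor d/7\rfloor\ge3,\qquad k=\lfloor(n-1-h)/2\rfloor,\qquad l=n-1-h-k.$$

Polynomials of degree at most $s-1$ on $\mathbb R^h$ can take arbitrary values at the $\binom{h+s-1}{h}$ grid points with $\sum(a_j-1)\le s-1$. There are at least $k$ such points. Indeed, their number is $s\ge\lfloor n/2\rfloor$ if $d\geq 4n$, and at least $h^2/2\ge n/2$ otherwise.

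Choose $k$ of these points, $a^1,\dots,a^k$, and polynomials $\beta_1,\dots,\beta_k$ of degree at most $s-1$ with $\beta_i(a^j)=\delta_{ij}$. Apply Lemma 5.5, with $w=(w',w'')\in\mathbb R^h\times\mathbb R^l$, to

$$\phi(y,w)=\sum_{i=1}^k\beta_i(w')\,y_i-\sum_{j=1}^ls^{j-1}w''_j .$$

The resulting function $b$ has $k+h+l+1=n$ variables. On grid points the second sum runs through a set $I$ of $s^l$ integers.

Let $y\in I^k$. For each $i$, take $w'=a^i$ and the grid point $w''$ that represents $y_i$. Then $\phi(y,w)=0$ and $\nabla_y\phi=e_i$. Thus $\partial b(y,0,0)$ contains all $2k$ vectors $(\pm e_i,0,0)$.

Choose $c\in\mathbb R^k$ with rationally independent coordinates and $\sum|c_i|\le1$. Set $f=b+\langle c,y\rangle$. Its graph lies in a hypersurface of degree at most $6s+3\le d$. Since $-c$ is a convex combination of the $\pm e_i$, we have $0\in\partial_Cf(y,0,0)$ for every $y\in I^k$. The $s^{kl}$ values $\langle c,y\rangle$ are distinct, and $kl=\lfloor(n-1-h)^2/4\rfloor$. □

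In particular, $\kappa_C(n,d)/\kappa(n,d)\to\infty$ as $d\to\infty$ for every fixed $n\ge9$. Our last result shows that Theorem 5.3(i) depends on subdifferentiating the Lagrangian as a whole.

**Proposition 5.7.** *For every $m\ge1$ and $s\ge3$ there is a normal problem $(\mathbf P)$ with $3m+1$ variables, $m$ equality constraints and data of degree $O(ms)$ with the following property. The problem has $(ms)^{O(m)}$ critical values, but its cost takes at least $s^{m^2}$ values at feasible points satisfying*

$$0\in\partial f(x)+\sum_i\partial(y_i^*F_i)(x)\quad\text{for some } y^*\in\mathbb R^m.\tag{5.6}$$

*Proof.* For $i=1,\dots,m$, let $b_i$ be given by Lemma 5.5 for $\phi_i=y_i-\sum_{j\le m}s^{j-1}w_j$, where $y,w\in\mathbb R^m$. Take rationally independent $c_i>0$. In the variables $(y,z,\tau,\sigma)$, with $\sigma\in\mathbb R^m$, consider the problem

$$\text{minimize }\langle c,y-\sigma\rangle\quad\text{s.t.}\quad F_i:=\sigma_i+b_i(y,z,\tau)=0,\quad i=1,\dots,m.$$

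Every subgradient of $y^*\circ F$ has $\sigma$-component $y^*$, so the problem is normal. By Lemma 5.5(ii) and Proposition 2.3(ii), the data have degree $O(ms)$. Theorem 5.3(i) then bounds the number of critical values.

Let $I$ be as in the preceding proof, with $l=m$. For $y\in I^m$ the point $(y,0,0,0)$ is feasible, and $\partial(c_iF_i)$ contains $c_i(-e_i,0,0,e_i)$ there. These vectors add up to minus the gradient of the cost. Hence (5.6) holds with $y^*=c$ at $s^{m^2}$ points whose costs $\langle c,y\rangle$ are distinct. □
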